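# Edge Enhancing Diffusion Inpaints Smooth Edges at Nearly Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove error bounds for inpainting by edge enhancing diffusion (EED). The images are periodic and piecewise constant, with separated edges of smoothness $\beta\in[2,3]$ and jumps bounded below. The data are $M$ exact samples imposed on small discs, the diffusivity decays like a power, and the parameters are tuned to $M$ and $\beta$. For random samples, with high probability, every steady state has squared $L_2$-error at most $M^{-\beta/(\beta+1)}$ up to logarithms. After an explicit time, so does every trajectory starting in the gray value range, whether or not it converges. This exponent is optimal, while linear methods cannot exceed $1/2$. For samples chosen to suit the image, gradually lowering the contrast parameter gives the error $M^{-\beta}$ up to logarithms, and hence the optimal rate-distortion exponent. On sufficiently fine grids, the bound for random samples also holds for the one-level adaptive Haar-wavelet algorithm of Chan, Setzer, and Steidl.

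**Key words.** image inpainting, anisotropic diffusion, wavelet shrinkage, minimax rates, image compression

**AMS subject classifications.** 68U10, 35K59, 41A25, 94A08

## 1. Introduction

Inpainting reconstructs an image of which only some gray values are known. We use the following model. An image is a function $f:\Omega\to[0,1]$ on the torus $\Omega:=\mathbb R^2/\mathbb Z^2$, and its values at $M$ points $x_1,\dots,x_M$ are given. A second order equation does not feel single points, so the value $f(x_j)$ is imposed on a *pixel*, the closed disc of a small radius $\varepsilon$ around $x_j$. Let $C$ be the union of the pixels. Inpainting by Weickert's edge enhancing diffusion [23] solves

$$\partial_tu=\nabla\cdot\big(D(\nabla u_\sigma)\nabla u\big)\ \text{ on }\Omega\setminus C,\qquad u=f(x_j)\ \text{ on the $j$th pixel}. \tag{1}$$

Here $u_\sigma:=K_\sigma*u$, and $K_\sigma$ is the Gaussian of standard deviation $\sigma$. The symmetric matrix $D(p)$ has the eigenvalue $g(|p|/\alpha)$ in the direction $p$ and the eigenvalue $1$ in the orthogonal direction. The function $g$ is the diffusivity, and $\alpha$ is the contrast parameter.

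EED is among the most successful operators in inpainting-based compression [10, 13, 21], and it can produce a sharp disc from very few pixels [12]. Besides (1), we study two iterations derived from it.

> **Algorithm I (Lagged tensor)**
>
> Initialization: $u_0$. For $r=0,1,\dots$
>
> (i) Compute $D$ from $u_r$, using the contrast parameter $\alpha_r$.
>
> (ii) Let $u_{r+1}$ solve $\nabla\cdot(D\nabla u_{r+1})=0$ on $\Omega\setminus C$ with the given data on $C$.

> **Algorithm II (Adaptive Haar-wavelet shrinkage)**
>
> Initialization: $u_0$ on an $n\times n$ grid. For $r=0,1,\dots$
>
> (i) Shrink the undecimated one-level Haar coefficients of $u_r$, with directions and factors computed from $u_r$ as in section 6, and transform back.
>
> (ii) Obtain $u_{r+1}$ by restoring the data at the grid points in $C$.

Algorithm II is the one-level, periodic case of Algorithm (E) of Chan, Setzer, and Steidl [9], which builds on [5, 25]. Their thesis is that steering by the image lets Haar filters restore edges better than standard methods do. On their geometric test image, the one-level Algorithm (E) reaches 37.99 dB, against 29.39 dB for cubic interpolation. Their theory, however, concerns convergence with frozen directions. It does not cover Algorithm (E) or bound the error.

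To our knowledge, no approximation rate has been proved for EED inpainting since. Bildhauer, Cárdenas, Fuchs, and Weickert [3] showed that steady states exist, and left open their uniqueness and the role of $\sigma$. Variational arguments are not available, because EED is not a gradient descent [24]. The theory of optimal pixel positions in [2] is restricted to homogeneous diffusion. For convex wavelet frame models and random samples, error bounds were obtained in [6, 7]. They apply to rougher images than ours and do not go below $M^{-1/2}$. The analysis in [16] treats a straight singularity that crosses a gap.

The optimal rates for smooth edges are known from other methods. For sampling we refer to [17]. For approximation we refer to curvelets [8], bandelets [18], and anisotropic triangulations [11].

We show that EED attains these rates. Our images are piecewise constant, with separated edges of smoothness $\beta\in[2,3]$ and jumps bounded below. The diffusivity decays like $s^{-\mu}$ for some $\mu>0$, and $\sigma,\alpha,\varepsilon$ are chosen explicitly. Up to logarithmic factors, we obtain the following bounds for $\|u-f\|_2^2$.

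- For random points, with high probability, the error is at most $M^{-\beta/(\beta+1)}$. It is at most $M^{-1}$ if the edges are circles or straight lines. This holds for all steady states of (1). From any start with values in $[0,1]$, it also holds for all late states of (1) and of Algorithm I (Theorem 4.3). If $\mu\ge4$, as in [9], the bound $M^{-2/3}$ extends to piecewise Lipschitz images.
- For suitably chosen points and decreasing $\alpha_r$, Algorithm I has error at most $M^{-\beta}$, and so does at least one steady state. For circles and lines, a polylogarithmic number of pixels in $1/\delta$ gives the error $\delta$ (Theorem 5.1).
- The bounds for random points hold for all late iterates of Algorithm II if the grid is sufficiently fine (Theorem 6.2). We do not quantify the required resolution.

For comparison, every linear method with prescribed points has worst-case error at least of order $M^{-1/2}$. Homogeneous diffusion has error at least of order $M^{-1}$, even with optimized points and gray values.

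The proof rests on two facts. First, random points give a Poincaré inequality for all tensors that EED can generate at once, off a small exceptional set. Second, a tensor aligned with the edge up to an angle $\Theta$ confines the error to a layer so thin that the next tensor is aligned up to $\Theta/2$.

Several ingredients have precedents. Improving a direction and an anisotropic estimate in turn is the idea of structural adaptation in statistics [15]. The effect of an angle error on a directional image filter was quantified in [19]. Our exponential weights go back to Agmon [1], and logarithmic Poincaré constants for small holes are classical [20].

Section 2 fixes the setting and studies the tensor near an edge. Section 3 contains the Poincaré inequalities. Sections 4 and 5 treat random and chosen points, and section 6 treats the wavelet algorithm. The lower bounds follow in section 7.

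## 2. Anisotropic diffusion near an edge

We assume that $g:[0,\infty)\to(0,1]$ is continuous and that

$$g(0)=1,\qquad g(s)\asymp(1+s)^{-\mu}\quad\text{for some }\mu>0. \tag{2}$$

This includes the diffusivities of Charbonnier ($\mu=1$) and of Perona and Malik ($\mu=2$), as well as Weickert's diffusivity used in [9] ($\mu=8$).

The points $x_j$ always have mutual distances greater than $4\varepsilon$. Let $H_f$ be the set of functions in $H^1(\Omega)$ that take the given values on the pixels, and let $H_0$ be the space of those that vanish there. We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ and set $\mathcal U:=\{q\in L_2(\Omega):0\le q\le1\}$. For a steering image $q\in L_2(\Omega)$, let $v:=\nabla q_\sigma/|\nabla q_\sigma|$, with any unit vector at critical points, and put

$$|\xi|_q^2:=D(\nabla q_\sigma)\xi\cdot\xi=(\xi\cdot v^\perp)^2+g\Big(\frac{|\nabla q_\sigma|}{\alpha}\Big)(\xi\cdot v)^2,\qquad \mathcal E_q(z):=\int_\Omega|\nabla z|_q^2. \tag{3}$$

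Let $q(t)$ be continuous in $L_2$. A *solution steered by* $q$ is a function $u\in C([0,\infty);L_2)\cap L_{2,\rm loc}([0,\infty);H^1)$ with $u(t)\in H_f$ for almost all $t$ and

$$\frac{d}{dt}\int_\Omega u\varphi=-\int_\Omega D(\nabla q(t)_\sigma)\nabla u\cdot\nabla\varphi\qquad\text{for all }\varphi\in H_0. \tag{4}$$

Solutions of (1) are those with $q=u$. Their existence follows from Lemma 6.1 below. A step of Algorithm I is the time-independent case $q=u_r$, $u=u_{r+1}$.

If $\Pi$ denotes truncation to $[0,1]$, testing with $u-\Pi u$ gives

$$\frac12\frac d{dt}\|u-\Pi u\|^2=-\mathcal E_q(u-\Pi u). \tag{5}$$

Thus solutions starting in $\mathcal U$ stay in $\mathcal U$, and time-independent solutions belong to $\mathcal U$.

Next we define the images. Fix $B_0\ge10$. The edge set $\Gamma$ is a nonempty finite union of disjoint closed $C^2$ curves $\gamma(s)$, parametrized by arc length, with normal $\nu$ and curvature $\kappa$. We require that its length and $|\kappa|$ are at most $B_0$, and that $(s,a)\mapsto\gamma(s)+a\nu(s)$ is injective for $|a|<1/B_0$. The image $f:\Omega\to[0,1]$ is locally Lipschitz off $\Gamma$, and its jump has modulus at least $1/B_0$ along $\Gamma$. We consider three classes:

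- $\mathcal F_\beta$, $\beta\in[2,3]$: $f$ is locally constant off $\Gamma$. If $\beta>2$, then $|\kappa(s)-\kappa(s')|\le B_0|s-s'|^{\beta-2}$ on each curve.
- $\mathcal F_\circ$: $f$ is locally constant off $\Gamma$, and $\kappa$ is constant on each curve.
- $\mathcal F_{\rm Lip}$: $|\nabla f|\le B_0$ off $\Gamma$. Here we set $\beta:=2$.

Put $\omega(\sigma):=e^{-1/\sigma}$ for $\mathcal F_\circ$, and $\omega(\sigma):=\sigma^{\beta-1}$ otherwise. Let $d$ be the distance to $\Gamma$. Near $\Gamma$, the symbol $\nu$ denotes the normal at the nearest point.

We express $\alpha$ through a new parameter $\theta$. With $\Lambda:=\log(1/\varepsilon)$, we assume throughout that

$$\alpha=\theta^{2/\mu}/\sigma,\qquad \sigma\le1/\Lambda,\qquad \omega(\sigma)\le\theta\le1,\qquad \sigma\theta\ge\varepsilon^{2/3}. \tag{6}$$

We also set

$$L:=\sigma\Lambda^{-3},\qquad \ell_0:=\sigma\Lambda^{-4},\qquad k:=\lceil\Lambda\rceil .$$

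Constants in $\lesssim$, $\asymp$, and $\mathcal O$ depend only on $B_0$, $\beta$, and $g$. We always take $\varepsilon$ sufficiently small in terms of these.

The derivatives of the Gaussian are Hermite polynomials times the Gaussian. Hence the Cauchy–Schwarz inequality gives, in the operator norm,

$$|\nabla^jq_\sigma|\le\sigma^{-j}\sqrt{j!}\qquad\text{if }|q|\le1. \tag{7}$$

Consequently, on a disc of radius $4\sigma$, the Taylor polynomial of degree $k$ approximates $q_\sigma$ and its first two derivatives up to $\sigma^{-2}e^{\mathcal O(k)}/\sqrt{k!}$. This is smaller than any fixed power of $\varepsilon$.

For $q\in\mathcal U$, (2), (6), and (7) imply

$$\rho:=\sigma(\alpha+|\nabla q_\sigma|)\le2,\qquad g(|\nabla q_\sigma|/\alpha)\asymp\theta^2\rho^{-\mu},\qquad \theta|\xi|\lesssim|\xi|_q\le|\xi|. \tag{8}$$

The assumptions on $\Gamma$ give the area bound

$$|\{d<w\}\cap B(x,R)|\lesssim wR\qquad\text{for }w\le R. \tag{9}$$

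We first show that the level lines of $f_\sigma$ follow the edge.

**Lemma 2.1.** *On $\{d\le\sigma\}$ we have $\sigma|\nabla f_\sigma|\gtrsim1$ and $\sigma|\nu^\perp\cdot\nabla f_\sigma|\lesssim\omega(\sigma)$.*

*Proof.* Lift $f$ to the plane. Choose coordinates in which $x=(0,a)$ with $|a|\le\sigma$, and the nearest point of $\Gamma$ is the origin. In a square $(-r_0,r_0)^2$ with $r_0\asymp1$, the edge set is a single graph $(s,\phi(s))$ with $\phi(0)=\phi'(0)=0$ and $|\phi''|\lesssim1$. If $J(s)$ is the jump, then

$$\nabla f_\sigma(x)=\int_{-r_0}^{r_0}J(s)\binom{-\phi'(s)}{1}K_\sigma(s,a-\phi(s))\,ds+e. \tag{10}$$

The rest of $\Gamma$ contributes $\mathcal O(e^{-1/\sigma})$ to $e$. For $\mathcal F_{\rm Lip}$, the absolutely continuous part of $\nabla f$ contributes another $\mathcal O(1)$.

The jump has constant sign, and the kernel is $\gtrsim\sigma^{-2}$ for $|s|\le\sigma$. So the second component of (10) has modulus $\gtrsim1/\sigma$.

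Since $|\phi'(s)|\lesssim|s|$, the first component is $\mathcal O(1)$. This settles $\beta=2$. For $\beta>2$, the jump is constant and $|\phi''(s)-\phi''(0)|\lesssim|s|^{\beta-2}$. Hence, for $s>0$,

$$|\phi'(s)+\phi'(-s)|\lesssim s^{\beta-1},\qquad|\phi(s)-\phi(-s)|\lesssim s^\beta .$$

Pairing $s$ with $-s$, we bound the first component of the integral by a constant times

$$\int_0^\infty\big(s^{\beta-1}\sigma^{-2}+s^{\beta+1}\sigma^{-3}\big)e^{-s^2/(2\sigma^2)}\,ds\lesssim\sigma^{\beta-2}.$$

For $\mathcal F_\circ$, the function $\phi$ is even and this component vanishes. ∎

We measure the quality of a steering image by

$$\operatorname{dev}(q):=\sigma\|\nabla q_\sigma-\nabla f_\sigma\|_\infty .$$

By (7), $\operatorname{dev}(q)\le1$ on $\mathcal U$. Fix $c_0\in(0,1)$ such that $\sigma|\nabla f_\sigma|\ge2c_0$ in Lemma 2.1. Then $\operatorname{dev}(q)\le c_0$ implies $\sigma|\nabla q_\sigma|\ge c_0$ on $\{d\le\sigma\}$.

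**Lemma 2.2.** *Let $q\in\mathcal U$ and $\operatorname{dev}(q)\le\Theta$, where $\theta\le\Theta\le1$. Then $|\nu|_q\lesssim\Theta$ on $\{d\le\sigma\}$. If $\Theta=\theta$, then also $|\xi\cdot\nu^\perp|+\theta|\xi|\lesssim|\xi|_q$ on this set for all $\xi$.*

*Proof.* For $\Theta>c_0$, both claims follow from (8). Otherwise $\rho\ge c_0$ on the set in question, so the diffusivity is $\lesssim\theta^2$. Lemma 2.1 gives

$$|v^\perp\cdot\nu|=|v\cdot\nu^\perp|\lesssim\omega(\sigma)+\Theta\lesssim\Theta .$$

The first claim now follows from (3). The second follows from (3), (8), and $|\xi\cdot\nu^\perp|\le|\xi\cdot v^\perp|+|v\cdot\nu^\perp||\xi|$. ∎

## 3. Anisotropic Poincaré inequalities

One pixel controls a whole region if the shape of the region matches the tensor. Let $\Sigma:=(-1,1)^2$.

**Lemma 3.1.** *Let $\Phi:\Sigma\to U\subset\Omega$ be a $1$-Lipschitz $C^1$ diffeomorphism with $\sup|\det\Phi'|\lesssim\inf|\det\Phi'|$. Suppose that at corresponding points*

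$$|(\Phi')^{\rm T}\xi|\lesssim\ell\,|\xi|_q\qquad\text{for all }\xi\in\mathbb R^2. \tag{11}$$

*If $U$ contains a point $x_j$, then $\int_Uz^2\lesssim\Lambda\ell^2\int_U|\nabla z|_q^2$ for all $z\in H_0$.*

*Proof.* The function $Z:=z\circ\Phi$ vanishes on a set $E$ with $|E|\gtrsim\varepsilon^2$. Let $\bar Z$ be its mean. For $p\ge2$ we have $\|Z-\bar Z\|_{L_p(\Sigma)}\lesssim\sqrt p\,\|\nabla Z\|_{L_2(\Sigma)}$ by [14, Lemmas 7.12 and 7.16]. The left-hand side is at least $|\bar Z||E|^{1/p}$. Taking $p=\Lambda$ and $p=2$ gives $\int Z^2\lesssim\Lambda\int|\nabla Z|^2$. Now use (11) and change variables. ∎

By (8), the lemma applies to $\Phi(a)=x_1+a/2$ with $\ell=1/\theta$. So every nonempty point set satisfies

$$\|z\|^2\le(\Lambda/\theta)^2\,\mathcal E_q(z)\qquad(q\in\mathcal U,\ z\in H_0). \tag{12}$$

For random points we need a much smaller constant. The tensor depends on the points, so the bound has to hold for all $q$ simultaneously. In the rest of this section, $\varepsilon:=M^{-2}$.

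We call the points *well spread* if the following two conditions hold.

- Their mutual distances exceed $4\varepsilon$.
- Their periodic extension meets every planar set of diameter less than $1/2$ and area at least $\Lambda^4/(3M)$ that is defined by at most six strict polynomial inequalities of degree at most $k$.

**Lemma 3.2.** *For large $M$, independent uniform points are well spread with probability at least $1-1/M$.*

*Proof.* The distance condition fails with probability at most $8\pi M^{-2}$.

For the second condition we use the net theorem [4]. For a family of Vapnik–Chervonenkis dimension $V$, a sample of size

$$M\ge\max\Big\{\frac4a\log_2\frac2\eta,\ \frac{8V}a\log_2\frac{13}a\Big\}$$

meets all members of measure greater than $a$, with probability at least $1-\eta$. The polynomials form a space of dimension $\mathcal O(k^2)$, so the sets defined by six inequalities have $V\lesssim\Lambda^2$. A set of diameter less than $1/2$ has an integer translate with at least a quarter of its area in $[0,1)^2$. It remains to take $a=\Lambda^4/(13M)$ and $\eta=M^{-2}$. ∎

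Given $q\in\mathcal U$, we call a disc $B(x_0,\ell)$ with $\ell\le\sigma/5$ *regular* if

$$100\,\ell\sup_{B(x_0,5\ell)}|\nabla^2q_\sigma|\le\alpha+|\nabla q_\sigma(x_0)|.$$

**Lemma 3.3.** *Let the points be well spread, let $B(x_0,\ell)$ be regular, and put $\vartheta:=\theta\rho(x_0)^{-\mu/2}\le1$. If $\ell^2\vartheta\ge\Lambda^4/M$, then*

$$\int_{B(x_0,\ell)}z^2\lesssim\Lambda\ell^2\int_{B(x_0,5\ell)}|\nabla z|_q^2\qquad(z\in H_0). \tag{13}$$

*Proof.* Let $p:=\nabla q_\sigma(x_0)$. If $|p|\le\alpha$, then $|\xi|_q\asymp|\xi|$ on $B(x_0,5\ell)$. The square of side $2\ell$ around $x_0$ contains a sample point, and Lemma 3.1 applies to it.

Now let $|p|>\alpha$. Then $|\nabla q_\sigma-p|\le|p|/10$ and $|\xi|_q\gtrsim\vartheta|\xi|$ on $B(x_0,5\ell)$. Use coordinates $(y_1,y_2)$ centered at $x_0$, with second axis along $p$, and set

$$R:=\{|y_1|<\ell,\ |y_2|<4\ell\},\qquad I:=\{b:|b-q_\sigma(x_0)|\le2|p|\ell\}.$$

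For $b\in I$, the level set $\{q_\sigma=b\}\cap R$ is a graph $y_2=\phi_b(y_1)$ over $(-\ell,\ell)$, with $|\phi_b|<3\ell$ and $|\phi_b'|\le1/9$. Consider the tube $U_b:=\Phi_b(\Sigma)\subset R$, where

$$\Phi_b(a):=\big(\ell a_1,\ \phi_b(\ell a_1)+\ell\vartheta a_2\big).$$

Put $\eta:=|p|\ell\vartheta$ and $W_b(s):=\{y\in R:|q_\sigma(y)-b|<s\}$. Then

$$W_b(\eta/2)\subset U_b\subset W_b(2\eta),\qquad|W_b(\eta/8)|\ge\ell^2\vartheta/3 .$$

We claim that every tube contains a sample point. The number $\eta\ge\alpha/M$ is bounded below by a fixed power of $\varepsilon$. So the Taylor polynomial $Q$ of degree $k$ satisfies $|Q-q_\sigma|\le\eta/8$ on $R$. The set $\{y\in R:|Q(y)-b|<\eta/4\}$ is defined by six polynomial inequalities and lies between $W_b(\eta/8)$ and $U_b$. This proves the claim.

Next we check (11). Let $y\in U_b$. The vector $(1,\phi_b'(y_1))$ is orthogonal to $\nabla q_\sigma(y_1,\phi_b(y_1))$. By regularity, this gradient differs from $\nabla q_\sigma(y)$ by at most $\vartheta|p|/50$. Thus $|(1,\phi_b')\cdot v(y)|\lesssim\vartheta$, and

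$$|(\Phi_b')^{\rm T}\xi|\lesssim\ell\big(|\xi\cdot v^\perp|+\vartheta|\xi|\big)\lesssim\ell|\xi|_q .$$

The determinant of $\Phi_b'$ is constant, so Lemma 3.1 applies to each $U_b$.

Finally, integrate the resulting inequalities over $b\in I$. Each point of $B(x_0,\ell)$ lies in $U_b$ for a set of levels of measure at least $\eta$. Each point of $R$ does so for a set of measure at most $4\eta$. This gives (13). ∎

**Lemma 3.4.** *Let the points be well spread, and let $M\sigma^2\theta\ge\Lambda^{13}$. For each $q\in\mathcal U$ there is a set $G_q\subset\Omega$ such that*

$$\int_{G_q}z^2\le L^2\,\mathcal E_q(z)\qquad(z\in H_0), \tag{14}$$

*with the following properties:*

(i) *$G_q=\Omega$ if $\mu\ge4$;*

(ii) *$G_q$ contains $\{\sigma|\nabla q_\sigma|\ge c_0\}$;*

(iii) *$|B(x_0,\sigma)\setminus G_q|\lesssim\sigma^2\Lambda^{-2}$ for all $x_0$.*

*Proof.* First let $\mu\ge4$, and put $\ell(x):=\rho(x)\ell_0$. By (7), all discs $B(x,\ell(x))$ are regular, and $\ell$ has Lipschitz constant $\mathcal O(\Lambda^{-4})$. Since $\rho\le2$,

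$$\ell^2\vartheta=\ell_0^2\,\theta\rho^{2-\mu/2}\gtrsim\ell_0^2\,\theta\ge\Lambda^5/M .$$

Choose a maximal disjoint family of discs $B(x,\ell(x)/3)$. The corresponding discs of radius $\ell(x)$ cover $\Omega$, and those of radius $5\ell(x)$ have bounded overlap. Summing (13) gives (14), even with the constant $\mathcal O(\Lambda\ell_0^2)=\mathcal O(L^2/\Lambda)$.

For $\mu<4$, let $G_q$ be the set of $x$ for which $B(x,\ell_0)$ is regular. Since $\vartheta\gtrsim\theta$, the same covering argument with constant radius gives (14). Property (ii) follows from (7).

To prove (iii), let $x\in B(x_0,\sigma)\setminus G_q$. There is $y\in B(x,5\ell_0)$ with

$$200\,\ell_0|\nabla^2q_\sigma(y)|>\alpha+|\nabla q_\sigma(y)|.$$

Otherwise $\log(\alpha+|\nabla q_\sigma|)$ would stay within $1/40$ of its value at $x$ on this disc, and $B(x,\ell_0)$ would be regular. Let $Q$ be the Taylor polynomial of degree $k$ at $x_0$. The term $\alpha$ absorbs the approximation errors. Thus, with the Frobenius norm,

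$$y\in Z:=\{P>0\},\qquad P:=(200\,\ell_0)^2|\nabla^2Q|_F^2-|\nabla Q|^2 .$$

So either $x\in Z$, or $P\not\equiv0$ and $x$ lies within $5\ell_0$ of $\{P=0\}\cap B(x_0,2\sigma)$.

By Wongkew's theorem [26], the $s$-neighborhood of the zeros of a nonzero polynomial of degree $\mathcal O(k)$ in a disc of radius $2\sigma$ has area $\mathcal O(ks\sigma+k^2s^2)$. This bounds the area of the points of the second kind.

At a point of $Z$, we have $400\,\ell_0|\partial_i\partial_jQ|>|\partial_jQ|$ for some $i,j$. Restrict $\partial_jQ$ to a line parallel to the $i$th axis. Its logarithmic derivative is $\sum_l(s-s_l)^{-1}$, where the $s_l$ are its at most $k$ complex roots. So the inequality can hold only within $400k\ell_0$ of a root. Fubini's theorem gives $|Z\cap B(x_0,\sigma)|\lesssim k^2\ell_0\sigma\lesssim\sigma^2\Lambda^{-2}$. ∎

## 4. Error estimates for random pixels

We begin with a weighted energy inequality, which holds for any point set. For each $j$ with $d(x_j)>2\varepsilon$, let $\chi_j$ be the radial cutoff that equals $1$ on the pixel and decreases linearly to $0$ at radius $2\varepsilon$. Set

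$$\tilde f:=f+\sum_j\chi_j\,(f(x_j)-f).$$

Then $0\le\tilde f\le1$, $|\tilde f-f|\lesssim\varepsilon$, and $|\nabla\tilde f|\lesssim1$ off $\Gamma$. For piecewise constant images, $\tilde f=f$.

Let $u$ be a solution in $\mathcal U$ steered by $q$, and put $z:=u-\tilde f$, so that $|z|\le1$. If $\zeta$ is Lipschitz and vanishes on $\{d\le4\varepsilon\}$, then $\zeta z$ and $\zeta^2z$ belong to $H_0$. We test (4) with $\zeta^2z$, which is justified by mollification in time. The identities

$$D\nabla z\cdot\nabla(\zeta^2z)=|\nabla(\zeta z)|_q^2-z^2|\nabla\zeta|_q^2,\qquad\nabla(\zeta^2z)=\zeta\nabla(\zeta z)+\zeta z\nabla\zeta$$

and Young's inequality give

$$\frac d{dt}\|\zeta z\|^2+\mathcal E_q(\zeta z)\le3\int z^2|\nabla\zeta|_q^2+2\int\zeta^2|\nabla\tilde f|^2. \tag{15}$$

Let $\eta_{x_0}(x):=e^{-|x-x_0|/\sigma}$, where $|x-x_0|$ is the distance on the torus. The decay of the Gaussian implies

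$$\operatorname{dev}(u)\lesssim\sup_{x_0}\,\sigma^{-2}\int\eta_{x_0}^2|u-f|. \tag{16}$$

The following lemma is the central step. It says that the solution is a better steering image than the one that produced it.

**Lemma 4.1.** *Let $\theta\le\Theta\le1$ and $L\le L_1\le1/\varepsilon$, with $L_1=L$ for the class $\mathcal F_{\rm Lip}$. Suppose that for all $t\ge0$ we have $q(t)\in\mathcal U$, $\operatorname{dev}(q(t))\le\Theta$, and*

$$\int_{\{d<\Lambda^2L\Theta\}}\varphi^2\le L^2\mathcal E_{q(t)}(\varphi),\qquad\|\varphi\|^2\le L_1^2\,\mathcal E_{q(t)}(\varphi)\qquad(\varphi\in H_0). \tag{17}$$

*Then every solution $u$ in $\mathcal U$ steered by $q$ satisfies*

$$\operatorname{dev}(u(t))\le\Theta/2,\qquad\|u(t)-f\|^2\le\sigma\Theta\qquad\text{for }t\ge\Lambda^2L_1^2 .$$

*Proof.* Put $w:=L\Theta$. By (6), $w>4\varepsilon$ and $L\ge\varepsilon$. Let $\psi$ vanish on $[0,w]$, increase linearly to $\varepsilon^5$ on $[w,2w]$, and satisfy

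$$\psi(s):=\min\{1,\ \varepsilon^5e^{a(s-2w)/w}\}\qquad\text{for }s\ge2w.$$

Here $a>0$ is a small constant, fixed below. For small $\varepsilon$ we have $\psi(s)=1$ whenever $s\ge\Lambda^2w=\sigma\Theta/\Lambda$.

We use (15) with $\zeta=\psi(d)\eta$. We take $\eta=1$, and for $\mathcal F_{\rm Lip}$ also $\eta=\eta_{x_0}$. Wherever $\psi'(d)\ne0$, we have $\nabla d=\pm\nu$, and $|\nu|_q\lesssim\Theta$ by Lemma 2.2. Hence

$$|\nabla\zeta|_q^2\lesssim a^2L^{-2}\zeta^2\,\mathbf 1_{\{d<\Lambda^2w\}}+\varepsilon^{10}L^{-2}+\sigma^{-2}\zeta^2 .$$

The last term occurs only for $\eta=\eta_{x_0}$, and then $L_1^2\sigma^{-2}=\Lambda^{-6}$. By (17), we can fix $a$ so small that

$$3\int z^2|\nabla\zeta|_q^2\le\tfrac12\mathcal E_q(\zeta z)+\mathcal O(\varepsilon^8).$$

So $Y:=\|\zeta z\|^2$ satisfies $Y(0)\le1$ and

$$Y'+\frac{Y}{2L_1^2}\lesssim\varepsilon^8+\int\zeta^2|\nabla\tilde f|^2 .$$

Let $t\ge\Lambda^2L_1^2$. For piecewise constant images we obtain $Y\lesssim\varepsilon^6$. For $\mathcal F_{\rm Lip}$ we obtain $Y\lesssim L^2$ if $\eta=1$, and $Y\lesssim L^2\sigma^2$ if $\eta=\eta_{x_0}$. For this class, (6) gives $\sigma\le\Theta$, so that $L\le\Theta\Lambda^{-3}$. In all cases, therefore,

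$$\|\psi(d)z\|^2\lesssim L\Theta,\qquad\|\psi(d)\eta_{x_0}z\|\lesssim\sigma\Theta/\Lambda .$$

On the layer $\{d<\Lambda^2w\}$ we simply use $|u-f|\le1$ and (9). This yields

$$\|u-f\|^2\lesssim\Lambda^2w+L\Theta+\varepsilon^2\lesssim\sigma\Theta/\Lambda .$$

Similarly, (16), the Cauchy–Schwarz inequality, and $\|\eta_{x_0}\|\lesssim\sigma$ yield

$$\operatorname{dev}(u)\lesssim\frac{\Lambda^2w}{\sigma}+\frac1\sigma\sup_{x_0}\|\psi(d)\eta_{x_0}z\|+\varepsilon\lesssim\frac\Theta\Lambda .$$

The factor $1/\Lambda$ absorbs the constants. ∎

For $\mu<4$, we need one preliminary step to move the exceptional set away from the edge.

**Lemma 4.2.** *Under the assumptions of Lemma 3.4, let $f$ be in $\mathcal F_\beta$ or $\mathcal F_\circ$, and let $q(t)\in\mathcal U$. Then every solution $u$ in $\mathcal U$ steered by $q$ satisfies $\operatorname{dev}(u(t))\le c_0$ for $t\ge\Lambda^2L^2$.*

*Proof.* Let $\chi$ be a cutoff for $B(x_0,\sigma)$ with $\chi=1$ on $B(x_0,\sigma/2)$ and $|\nabla\chi|\le2/\sigma$. Let $\psi$ rise linearly from $0$ to $1$ on $[\sigma/\Lambda,2\sigma/\Lambda]$ and be constant on either side. For $\zeta:=\chi\psi(d)$, (9) gives $\int|\nabla\zeta|^2\lesssim\Lambda$.

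Since $|z|\le1$, Lemma 3.4 gives

$$Y:=\|\zeta z\|^2\le L^2\mathcal E_q(\zeta z)+\mathcal O(\sigma^2\Lambda^{-2}).$$

By (15), $L^2Y'+Y\lesssim\Lambda L^2+\sigma^2\Lambda^{-2}$. Thus $Y\lesssim\sigma^2\Lambda^{-2}$ for $t\ge\Lambda^2L^2$. Together with (9), this shows that

$$\int_{B(x_0,\sigma/2)}|u-f|\lesssim\sigma^2/\Lambda\qquad\text{for every }x_0 .$$

Now (16) gives $\operatorname{dev}(u)\lesssim1/\Lambda$. ∎

We can now fix the parameters. Let $\varepsilon=M^{-2}$, so that $\Lambda=2\log M$, and let $\alpha=\theta^{2/\mu}/\sigma$ with

$$\begin{aligned}
&\sigma=(\Lambda^{13}/M)^{\frac1{\beta+1}},&&\theta=\sigma^{\beta-1},&&\delta_M:=(\Lambda^{13}/M)^{\frac\beta{\beta+1}}&&\text{for }\mathcal F_\beta,\ \mathcal F_{\rm Lip},\\
&\sigma=1/\Lambda,&&\theta=\Lambda^{15}/M,&&\delta_M:=\Lambda^{14}/M&&\text{for }\mathcal F_\circ .
\end{aligned} \tag{18}$$

Put $t_*:=\sigma^2\Lambda^{-3}$ if $\mu\ge4$, and $t_*:=\Lambda^5\theta^{-2}$ otherwise. Our main result reads as follows.

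**Theorem 4.3.** *Let $g$ satisfy (2). Let $\mathcal F$ be $\mathcal F_\beta$ with $\beta\in[2,3]$, or $\mathcal F_\circ$, or, if $\mu\ge4$, $\mathcal F_{\rm Lip}$. Let $M$ be sufficiently large, and choose the parameters by (18). Suppose that the points are well spread, which holds with probability at least $1-1/M$ for independent uniform points. Then, for every $f\in\mathcal F$, the bound*

$$\|u-f\|^2\le\delta_M$$

*holds in each of the following cases:*

(i) *$u$ is any steady state of (1);*

(ii) *$u=u(t)$ with $t\ge t_*$, for any solution of (1) with $u(0)\in\mathcal U$;*

(iii) *$u=u_r$ with $r\ge\Lambda$, for Algorithm I with $\alpha_r=\alpha$ and any $u_0\in\mathcal U$.*

*Proof.* The parameters satisfy (6), $M\sigma^2\theta=\Lambda^{13}$, and $\sigma\theta=\delta_M$. We first prove (ii), where $q=u$.

If $\mu\ge4$, put $L_1:=L$ and $\Theta_0:=1$. Then $\operatorname{dev}(u(t))\le\Theta_0$ at all times, and (17) holds by Lemma 3.4(i).

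If $\mu<4$, put $L_1:=\Lambda/\theta$ and $\Theta_0:=c_0$. By Lemma 4.2, $\operatorname{dev}(u(t))\le\Theta_0$ for $t\ge\Lambda^2L_1^2$. At these times $G_{u(t)}$ contains $\{d\le\sigma\}$ by Lemma 3.4(ii). So (17) follows from (14) and (12).

In both cases, set $\Theta_{j+1}:=\max\{\Theta_j/2,\theta\}$. Repeated use of Lemma 4.1, with shifted initial time, gives

$$\operatorname{dev}(u(t))\le\Theta_{j+1},\qquad\|u(t)-f\|^2\le\sigma\Theta_j\qquad\text{for }t\ge(j+2)\Lambda^2L_1^2 .$$

Since $\theta\ge1/M$, we have $\Theta_j=\theta$ for $j=\lceil\log_2M\rceil$. For this index, $j+2\le\Lambda$. As $t_*=\Lambda^3L_1^2$, this proves (ii).

A steady state belongs to $\mathcal U$, so (i) is a special case. For (iii), apply the same lemmas to the time-independent pairs $q=u_r$, $u=u_{r+1}$. Each time interval above is then replaced by one iteration. ∎

*Remark* 4.4. The theorem neither assumes nor asserts that trajectories converge or that the steady state is unique. The powers of $\Lambda$ are far from optimized, so the result describes rates and is not a practical parameter rule. Noise, corners, and junctions are not covered.

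## 5. Error estimates for chosen pixels

In compression the encoder selects the points. We no longer need to control all tensors, but only those met by the decoder. This requires far fewer points.

**Theorem 5.1.** *Let $g$ satisfy (2), let $\delta>0$ be sufficiently small, and put $\varepsilon:=\delta^2$. Choose*

$$\sigma=\delta^{1/\beta},\ \ \theta=\sigma^{\beta-1}\quad\text{for }\mathcal F_\beta,\ \beta\in[2,3];\qquad\sigma=1/\Lambda,\ \ \theta=\delta\quad\text{for }\mathcal F_\circ .$$

*Set $\Theta_r:=\max\{2^{-r},\theta\}$ and $\alpha_r:=\Theta_r^{2/\mu}/\sigma$. For each $f$ in the respective class there are $M$ points, with*

$$M\lesssim\delta^{-1/\beta}\log^8(1/\delta)\quad\text{for }\mathcal F_\beta,\qquad M\lesssim\log^9(1/\delta)\quad\text{for }\mathcal F_\circ,$$

*such that the following statements hold.*

(i) *For every $u_0\in\mathcal U$, Algorithm I satisfies $\|u_r-f\|^2\le\delta$ for all $r\ge2\log(1/\delta)$.*

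(ii) *Equation (1) with $\alpha=\theta^{2/\mu}/\sigma$ has a steady state $u$ with $\|u-f\|^2\le\delta$.*

*Proof.* We have $\sigma\theta\le\delta$, and (6) holds with $(\theta,\alpha)$ replaced by any pair $(\Theta_r,\alpha_r)$.

Let $\Theta$ be one of the at most $\Lambda$ distinct values $\Theta_r$. In the normal coordinates $\gamma(s)+a\nu(s)$, divide the layer $\{d<\Lambda^2L\Theta\}$ into boxes. Choose their lengths between $\ell_0$ and $2\ell_0$, and their widths between $\ell_0\Theta$ and $2\ell_0\Theta$. There are $\mathcal O(\Lambda^3/\ell_0)=\mathcal O(\Lambda^7/\sigma)$ boxes.

Since $\ell_0\theta/\varepsilon\to\infty$, each box contains a point of the grid of mesh $1/\lfloor1/(5\varepsilon)\rfloor$. Select one such point per box, and take the union over all $\Theta$. This gives $M\lesssim\Lambda^8/\sigma$ distinct points, with mutual distances at least $5\varepsilon$.

We show by induction that $\operatorname{dev}(u_r)\le\Theta_r$. This is true for $r=0$. Assume it for $r$, and apply the preceding sections with $q=u_r$ and with $\Theta_r$ in place of $\theta$.

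Parametrize a box of level $\Theta_r$ by a map $\Phi$ on $\Sigma$ that is affine in the normal coordinates. The columns of $\Phi'$ are parallel to $\nu^\perp$ and $\nu$, with lengths $\asymp\ell_0$ and $\asymp\ell_0\Theta_r$. By the second part of Lemma 2.2, condition (11) holds with $\ell=\ell_0$. Summing Lemma 3.1 over the boxes gives the first inequality in (17). The second is (12), with $L_1=\Lambda/\Theta_r$. Lemma 4.1 now yields

$$\operatorname{dev}(u_{r+1})\le\Theta_r/2\le\Theta_{r+1},\qquad\|u_{r+1}-f\|^2\le\sigma\Theta_r .$$

Since $\theta\ge\delta$, we have $\Theta_r=\theta$ for $r\ge\log_2(1/\delta)$. This proves (i).

For (ii), let $T$ be one step of Algorithm I with the final parameter $\alpha$. The set $X:=\{q\in\mathcal U:\operatorname{dev}(q)\le\theta\}$ contains $f$ and is closed and convex in $L_2$. We have just shown that $T(X)\subset X$ and that $\|Tq-f\|^2\le\delta$ on $X$. By (8), $T(X)$ is bounded in $H^1$, and hence relatively compact in $L_2$. The map $T$ is continuous, because $L_2$-convergence of $q$ implies uniform convergence of the tensors. Schauder's theorem gives a fixed point. ∎

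*Remark* 5.2. Round the gray values of $f$ down to multiples of $\varepsilon$. The rounded image belongs to the same class with $2B_0$ in place of $B_0$. Each selected position and each gray value then takes $\mathcal O(\Lambda)$ bits. So $\mathcal O(\delta^{-1/\beta}\log^9(1/\delta))$ bits suffice to encode any $f\in\mathcal F_\beta$ with squared error at most $2\delta$, and the decoder solves $\mathcal O(\log(1/\delta))$ linear diffusion problems.

## 6. Adaptive Haar-wavelet shrinkage

We now specify Algorithm II. Let $h:=1/n$. We identify a grid function with its extension that is constant on the square of side $h$ around each grid point. A grid cell with corner values $u_{00},u_{10},u_{01},u_{11}$ has as Haar coefficients their mean $c_{00}$ and

$$c:=\frac14\binom{u_{10}+u_{11}-u_{00}-u_{01}}{u_{01}+u_{11}-u_{00}-u_{10}}=:\frac h2\nabla_hu,\qquad c_{11}:=\frac14(u_{00}-u_{10}-u_{01}+u_{11}).$$

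The map $A$ from $u$ to the coefficients of all cells satisfies $A^{\rm T}A=I$.

Fix $\tau>0$. In each cell, let $p$ be $\nabla_h$ applied to the discrete Gaussian convolution of $u_r$, and write $g=g(|p|/\alpha)$. The shrinkage matrix $B_r$ acts as follows:

- it keeps $c_{00}$;
- it multiplies the component of $c$ along $p$ by $e^{-4\tau g}$, and the orthogonal component by $e^{-4\tau}$;
- it multiplies $c_{11}$ by $e^{-4\tau(g+1)}$.

Step (i) of Algorithm II computes $S_ru_r$ with $S_r:=A^{\rm T}B_rA$. Up to the units of $\sigma$ and $\alpha$, this is the scheme of [25] as used in [9]. Start images are assumed to match the data.

Put

$$\tau_h:=\frac{(1-e^{-4\tau})h^2}4,\qquad\tilde g:=\frac{1-e^{-4\tau g}}{1-e^{-4\tau}} .$$

Then $\tilde g$ satisfies (2) with the same $\mu$. Let $\tilde D$ be its tensor. We have $0\le I-S_r\le I$, and in the $L_2$ inner product

$$\langle(I-S_r)z,z\rangle=\tau_h\mathcal E_r^h(z),\qquad\mathcal E_r^h(z):=\sum_{\rm cells}\big(h^2\tilde D(p)\nabla_hz\cdot\nabla_hz+4b\,c_{11}(z)^2\big), \tag{19}$$

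where $b:=(1-e^{-4\tau(g+1)})/(1-e^{-4\tau})\in[1,2]$. Set $u^h(t):=u_r$ for $r\tau_h\le t<(r+1)\tau_h$.

**Lemma 6.1.** *Fix the pixels, the data, and $\sigma,\alpha,\tau$. Let $h\to0$ along a sequence, with start images bounded in $L_2$. Then there are a subsequence and a solution $u$ of (1) with diffusivity $\tilde g$ such that $u^h(0)\to u(0)$ weakly in $L_2$, and $u^h(t_h)\to u(t)$ strongly whenever $t_h\to t>0$.*

*Proof.* Constants in this proof may depend on the fixed quantities. Let $y$ be a smooth function in $H_f$, also regarded as a grid function, and put $z_r:=u_r-y$. Step (ii) acts on $S_ru_r-y$ as an orthogonal projection. Since $(I-S_r)^2\le I-S_r$, we obtain

$$\begin{aligned}\|z_{r+1}\|^2&\le\|z_r\|^2-2\langle z_r,(I-S_r)u_r\rangle+\langle u_r,(I-S_r)u_r\rangle\\&=\|z_r\|^2-\tau_h\mathcal E_r^h(z_r)+\tau_h\mathcal E_r^h(y).\end{aligned} \tag{20}$$

Here $\mathcal E_r^h(y)\le c_y$, independently of $h$ and $u_r$. Hence $u^h$ is bounded in $L_2$ on each interval $[0,T]$. It follows that $p$ is bounded and $\tilde g$ is bounded below there.

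The Dirichlet integral of a bilinear interpolant over a cell is $h^2|\nabla_hz|^2+\frac83c_{11}(z)^2$. By (19) and (20), the bilinear interpolants of $u^h$ are therefore bounded in $L_2(0,T;H^1)$. They differ from $u^h$ by $\mathcal O(h)$ in $L_2(0,T;L_2)$.

For $\varphi\in C_c^\infty(\Omega\setminus C)$, the scheme reads

$$\langle u_{r+1}-u_r,\varphi\rangle=-\tau_h\mathcal E_r^h(u_r,\varphi), \tag{21}$$

with the bilinear form of (19). So the increment of $\langle u^h,\varphi\rangle$ between $t'$ and $t$ is at most $c_\varphi(|t-t'|+\tau_h)^{1/2}$. The Arzelà–Ascoli argument and a diagonal choice give a subsequence with $u^h(t_h)\to u(t)$ weakly whenever $t_h\to t$. The $H^1$ bound controls the high Fourier modes. Hence the convergence is also strong in $L_2(0,T;L_2)$, and, along a further subsequence, at almost every time.

Weak convergence implies that $p\to\nabla u_\sigma$ uniformly on $[0,T]\times\Omega$. Moreover, $\nabla_hu^h\to\nabla u$ weakly, and $\sum c_{11}(\varphi)^2=\mathcal O(h^2)$. We can thus pass to the limit in the time sums of (21). This gives (4) with $q=u$, first for smooth $\varphi$ and then on $H_0$ by density. The limit matches the data. Since $u-y\in L_2(0,T;H_0)$ and $\partial_tu\in L_2(0,T;H_0')$, it is continuous in $L_2$.

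Finally, let $t_h\to t>0$. For almost every $t'<t$, (20) gives

$$\limsup\|u^h(t_h)-y\|^2\le\|u(t')-y\|^2+c_y(t-t').$$

Let $t'\to t$. Together with weak convergence, the resulting norm bound implies strong convergence. ∎

Every function satisfying (2) has the form $\tilde g$ for some $g$ satisfying (2). So the lemma also shows that (1) has a solution for each initial image in $L_2$ that matches the data.

**Theorem 6.2.** *Fix $\tau>0$. Assume the hypotheses of Theorem 4.3, with $M$ sufficiently large also in terms of $\tau$, and let $f\in\mathcal F$. There is $n_0$, depending on $f$, the points, and the parameters, such that for all $n\ge n_0$ and all start images with values in $[0,1]$, Algorithm II satisfies*

$$\|u_r-f\|^2\le2\delta_M\qquad\text{for all }r\ge r_*:=\lceil t_*/\tau_h\rceil .$$

*Proof.* The scheme need not preserve $\mathcal U$, so we first control $e(u):=\|u-\Pi u\|$. Fix $\eta>0$. We claim that, for small $h$, $e(u_0)\le\eta$ implies $e(u_{r_*})\le\eta$.

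Suppose this fails along a sequence $h\to0$. The set $\{e\le\eta\}$ is bounded and weakly closed. So Lemma 6.1 gives a solution with $e(u(0))\le\eta\le e(u(t_*))$. Its tensor is uniformly elliptic on $[0,t_*]$. By (5) and the Poincaré inequality on $H_0$, the function $e(u(t))$ decays exponentially on this interval, a contradiction.

Iterating the claim shows that $\sup_je(u_{jr_*})\to0$ as $h\to0$, uniformly over start images in $\mathcal U$.

Now suppose that the theorem fails along a sequence $h\to0$, at indices $r\ge r_*$. Choose $j\ge0$ with $r_*\le r-jr_*<2r_*$, and restart the algorithm at $u_{jr_*}$. By Lemma 6.1, there are a solution of (1) with $u(0)\in\mathcal U$ and a time $t\in[t_*,2t_*]$ such that $\|u(t)-f\|^2\ge2\delta_M$. This contradicts Theorem 4.3(ii) for $\tilde g$. ∎

*Remark* 6.3. Theorem 6.2 concerns grids on which each disc of data contains many grid points. It does not cover data at single grid points, as in the experiments of [9], or more than one wavelet level.

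## 7. Comparison with other methods

We close with lower bounds. The arguments are standard, see [17, 22], and we include them for our classes. Note that $\mathcal F_\circ\subset\mathcal F_\beta\subset\mathcal F_{\rm Lip}$.

**Proposition 7.1.** *The worst-case squared $L_2$-error has the following lower bounds.*

(i) *For any $M$ points fixed independently of $f$, every method has error $\gtrsim M^{-\beta/(\beta+1)}$ on $\mathcal F_\beta$, and $\gtrsim M^{-1}$ on $\mathcal F_\circ$.*

(ii) *For such points, every method that is linear in the samples has error $\gtrsim M^{-1/2}$ on $\mathcal F_\circ$.*

(iii) *Every code with at most $R\ge1$ bits has error $\gtrsim R^{-\beta}$ on $\mathcal F_\beta$.*

(iv) *Homogeneous diffusion with $M$ pixels of radius at most $1/(16M)$ has error $\gtrsim M^{-1}$ on $\mathcal F_\circ$, even if positions and gray values are chosen for each image.*

*Proof.* Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and small $C^3$ norm. For $e\in\{0,1\}^N$, let $f_e$ be the indicator of the band

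$$a+N^{-\beta}\sum_{i=0}^{N-1}e_i\,\phi(Ny_1-i)\le y_2<a+\tfrac12 .$$

Then $f_e\in\mathcal F_\beta$ and $\|f_e-f_{e'}\|^2\asymp N^{-\beta-1}\|e-e'\|_1$.

(i) Take $N=\lceil(4M)^{1/(\beta+1)}\rceil$. Some strip $a\le y_2<a+N^{-\beta}$ contains at most $N/2$ points. So at least $N/2$ bumps can be switched on without changing a sample, and this moves the image by a squared distance $\gtrsim N^{-\beta}$. For $\mathcal F_\circ$, shift a straight edge within an empty strip of height $1/(4M)$.

(ii) Let $P$ be the orthogonal projection onto the range of the method, which has dimension at most $M$. Let $e_l(x):=e^{2\pi il\cdot x}$, and let $f_s$ be the indicator of a disc of radius $s$. The mean of $\|f-Pf\|^2$ over all translates $f$ of $f_s$ equals

$$\sum_{l\in\mathbb Z^2}|\hat f_s(l)|^2\big(1-\|Pe_l\|^2\big).$$

For $l\ne0$ we have $|\hat f_s(l)|=s|J_1(2\pi s|l|)|/|l|$. By the asymptotics of the Bessel function $J_1$, the mean of $|\hat f_s(l)|^2$ over $s\in[1/8,1/4]$ is $\gtrsim|l|^{-3}$. There are at least $2M$ nonzero frequencies with $|l|\lesssim\sqrt M$, while $\sum_l\|Pe_l\|^2\le M$. So the mean error is $\gtrsim M\cdot M^{-3/2}$.

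(iii) By the Varshamov–Gilbert bound [22, Lemma 2.9], there are at least $2^{N/8}$ vectors $e$ with mutual Hamming distances at least $N/8$. For $N=8(R+2)$, two of the corresponding images share a code word.

(iv) Let $f$ be the indicator of a straight band. Place $4M$ disjoint open discs of radius $1/(8M)$ along one edge. Each pixel meets at most two of them, so the reconstruction is harmonic in at least $2M$ of them. On the unit disc, the harmonic functions form a closed subspace of $L_2$ that does not contain the step function. By scaling, each of these discs contributes an error $\gtrsim M^{-2}$. ∎

Parts (i) and (iii) show that the exponents in Theorems 4.3 and 6.2 and in Remark 5.2 cannot be improved. Parts (ii) and (iv) show that, on these classes, EED gains a power of $M$ over linear interpolation and over optimized homogeneous diffusion.

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton, NJ, 1982.

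[2] Z. Belhachmi, D. Bucur, B. Burgeth, and J. Weickert, *How to choose interpolation data in images*, SIAM J. Appl. Math., 70 (2009), pp. 333–352.

[3] M. Bildhauer, M. Cárdenas, M. Fuchs, and J. Weickert, *Existence theory for the EED inpainting problem*, arXiv:1906.04628, 2019.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, 36 (1989), pp. 929–965.

[5] J.-F. Cai, R. H. Chan, and Z. Shen, *A framelet-based image inpainting algorithm*, Appl. Comput. Harmon. Anal., 24 (2008), pp. 131–149.

[6] J.-F. Cai, J. K. Choi, and J. Yang, *Approximation theory of wavelet frame based image restoration*, arXiv:2208.10416, 2022.

[7] J.-F. Cai, Z. Shen, and G.-B. Ye, *Approximation of frame based missing data recovery*, Appl. Comput. Harmon. Anal., 31 (2011), pp. 185–204.

[8] E. J. Candès and D. L. Donoho, *New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities*, Comm. Pure Appl. Math., 57 (2004), pp. 219–266.

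[9] R. H. Chan, S. Setzer, and G. Steidl, *Inpainting by flexible Haar-wavelet shrinkage*, SIAM J. Imaging Sci., 1 (2008), pp. 273–293.

[10] V. Chizhov, F. Jost, and J. Weickert, *Optimizing multiple feature types for image inpainting in the linear and nonlinear setting*, arXiv:2606.16581, 2026.

[11] L. Demaret and A. Iske, *Optimal $N$-term approximation by linear splines over anisotropic Delaunay triangulations*, Math. Comp., 84 (2015), pp. 1241–1264.

[12] D. Gaa et al., *The filter echo: A general tool for filter visualisation*, arXiv:2509.11932, 2025.

[13] I. Galić, J. Weickert, M. Welk, A. Bruhn, A. Belyaev, and H.-P. Seidel, *Image compression with anisotropic diffusion*, J. Math. Imaging Vision, 31 (2008), pp. 255–269.

[14] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[15] M. Hristache, A. Juditsky, and V. Spokoiny, *Direct estimation of the index coefficient in a single-index model*, Ann. Statist., 29 (2001), pp. 595–623.

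[16] E. J. King, G. Kutyniok, and X. Zhuang, *Analysis of inpainting via clustered sparsity and microlocal analysis*, J. Math. Imaging Vision, 48 (2014), pp. 205–234.

[17] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Lecture Notes in Statist. 82, Springer, New York, 1993.

[18] E. Le Pennec and S. Mallat, *Bandelet image approximation and compression*, Multiscale Model. Simul., 4 (2005), pp. 992–1039.

[19] A. Maleki, M. Narayan, and R. G. Baraniuk, *Anisotropic nonlocal means denoising*, Appl. Comput. Harmon. Anal., 35 (2013), pp. 452–482.

[20] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal., 18 (1975), pp. 27–59.

[21] C. Schmaltz, P. Peter, M. Mainberger, F. Ebel, J. Weickert, and A. Bruhn, *Understanding, optimising, and extending data compression with anisotropic diffusion*, Int. J. Comput. Vis., 108 (2014), pp. 222–240.

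[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[23] J. Weickert, *Anisotropic Diffusion in Image Processing*, Teubner, Stuttgart, 1998.

[24] M. Welk, *Diffusion, pre-smoothing and gradient descent*, in Scale Space and Variational Methods in Computer Vision, Lecture Notes in Comput. Sci. 12679, Springer, Cham, 2021, pp. 78–90.

[25] M. Welk, G. Steidl, and J. Weickert, *Locally analytic schemes: A link between diffusion filtering and wavelet shrinkage*, Appl. Comput. Harmon. Anal., 24 (2008), pp. 195–224.

[26] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math., 159 (1993), pp. 177–184.
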